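# Experiment Design Without Mixing: Two Stages Simulate Every Experiment on a Linear System

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that one two-stage experiment on a linear dynamical system can replace every adaptive experiment. The first stage applies no input. The second applies Gaussian inputs whose covariance depends only on the characteristic polynomial of the first-stage least-squares estimate. With $d$ states and $m$ inputs, a single trajectory of length $\mathrm{poly}(d,m)\cdot H$ yields a model that no feedback policy of length $H$ and equal input power can distinguish from the true system. This holds for every marginally stable system, and for every system if resets are allowed. The overhead does not depend on $H$, mixing times, matrix norms, Jordan structure, controllability or the signal-to-noise ratio. One stage is not enough: open-loop experiments need order $H^2$ steps. For normal, fully actuated systems whose input dominates the noise, we also determine the optimal estimation error with sharp dependence on the dimension. It is proportional to the cost of matching the eigenvalues to distinct roots of unity.

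## 1 Introduction

An engineer who identifies a dynamical system can usually choose its inputs, and this choice determines how much the data reveal. For the linear system $X_{t+1}=A_*X_t+B_*u_t+\eta_t$, the most informative inputs resonate with the dynamics. They therefore depend on the matrices being estimated.

Simchowitz, Mania, Tu, Jordan and Recht (2018) showed that, without inputs, slow mixing helps estimation. Their bounds are governed by a controllability Gramian and remain valid when the spectral radius $\rho(A_*)$ equals one. Their final open question asks which input sequences give the most accurate estimates of $(A_*,B_*)$, with a view to adaptive algorithms.

The standard approach alternates between estimating the system and optimizing the input for the estimate. Its analysis relies on the steady-state response, and the guarantees start after a burn-in that diverges as $\rho(A_*)\to1$. Yet lightly damped and undamped systems are those on which a good input helps most.

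We answer the question at finite horizons, without mixing. Our main theorem gives a single experiment from which the transcript of any other experiment can be simulated, at a cost in duration that is polynomial in the dimensions. No loss function has to be chosen in advance. The experiment adapts once, on the basis of passive data. These data say nothing about $B_*$, but we show that they always suffice to choose the input. Without that one adaptation, the required duration grows quadratically.

We then remove the polynomial slack for normal systems with $B_*=I$, which include the scaled orthogonal systems of Simchowitz et al. Distance to the unit circle turns out to be only part of the answer, because nearby eigenvalues compete for the frequencies available in $T$ steps. The optimal error scales as $d/T^{3/2}$ for a cyclic shift and as $d^2/T^{3/2}$ for the identity, although these matrices have identical Gramians.

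### 1.1 Related Work

The closest work is that of Wagenmaker and Jamieson (2020). For strictly stable $A_*$ and known $B_*$, they repeatedly redesign periodic inputs, attain the asymptotically optimal rate, and show that resonant inputs can outperform noise. Wagenmaker, Simchowitz and Jamieson (2021) develop task-specific designs for stable systems. Both guarantees require a system-dependent burn-in. Ito and Proutiere (2026) give instance-specific results for centered excitation. For the earlier asymptotic theory, see Mehra (1974), Goodwin and Payne (1977), and Gerencsér, Hjalmarsson and Huang (2017). The benefit of resonance is well known from this literature. Our contributions are uniformity over systems and tasks, the sufficiency and necessity of two stages, and the matching formula.

The passive theory was developed further by Sarkar and Rakhlin (2019), Jedra and Proutiere (2020), and Tu, Frostig and Soltanolkotabi (2022). Our least-squares lemma is a routine variant of this theory. It combines the block small-ball argument of Simchowitz et al. with the self-normalized bound of Abbasi-Yadkori, Pál and Szepesvári (2011).

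Without noise, the fundamental lemma of Willems et al. (2005) says that one persistently exciting trajectory of a controllable system determines all its trajectories of length $H$. The required length is linear in $H$, and the input can be chosen in advance. Theorem 2.1 is a statistical counterpart, stated through Le Cam's (1964) comparison of experiments. Its aim resembles that of reward-free exploration (Jin et al., 2020).

We also use the equivalence theorem of Kiefer and Wolfowitz (1960), and a residual form of the Hoffman–Wielandt inequality going back to Kahan and Sun (see Stewart and Sun, 1990). We prove the versions we need. Identification by planning and tracking a reference trajectory appears in Mania, Jordan and Recht (2022).

## 2 Results

We consider
$$X_{t+1}=A_*X_t+B_*u_t+\eta_t,\qquad X_0=0,\qquad \eta_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma^2I_d),$$
with $u_t\in\mathbb R^m$. Write $\theta_*=[A_*\ B_*]$ and $Z_t=(X_t,u_t)$.

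For $\gamma>0$, a **$(T,\gamma)$-experiment** $\pi$ chooses each $u_t$ from the observed past and independent randomness, subject to $\sum_{t<T}\|u_t\|^2\le\gamma^2T$. It is **open-loop** if it ignores the observations. Let $P_\theta^\pi$ be the law of the resulting transcript of states and inputs. The chain rule gives
$$\mathrm{KL}(P^\pi_\theta,P^\pi_{\theta'})=\frac1{2\sigma^2}\,\mathbb E^\pi_\theta\sum_{t<T}\|(\theta'-\theta)Z_t\|^2. \tag{1}$$

Section 2.1 presents the two-stage experiment, Section 2.2 gives lower bounds, and Section 2.3 gives sharp rates for normal systems.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and for a sequence of vectors it is the $\ell_2$ norm. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. Sums over $t<T$ start at zero. The constants $c,C>0$ are universal unless stated otherwise.

### 2.1 Linear Dynamical Systems with Inputs

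Let $\Gamma_t=\sum_{s<t}A_*^s(A_*^s)^\top$. Let $Z_t^u$ be the value of $Z_t$ under the input $u$ and zero noise. For $\zeta=(w,v)\in\mathbb R^{d}\times\mathbb R^m$, define the gain and the information
$$\mathcal G_H(\zeta)^2=\max_{\|u\|=1}\sum_{t<H}\langle\zeta,Z^u_t\rangle^2,\qquad 
\mathcal I_H(\zeta)=\sum_{t<H}w^\top\Gamma_tw+\frac{\gamma^2H}{\sigma^2}\,\mathcal G_H(\zeta)^2 .$$
The first term of $\mathcal I_H$ is the excitation supplied by noise. The second is the most that an input could supply if it were designed for the single direction $\zeta$.

Under any feedback policy, $Z_t$ is the sum of the response to the noise and the response to the realized input. Hence (1) implies, for every $(H,\gamma)$-experiment and every orthonormal basis $(e_i)$ of $\mathbb R^d$,
$$\mathrm{KL}(P^\pi_{\theta_*},P^\pi_{\theta})\le\sum_{i=1}^d\mathcal I_H\big((\theta-\theta_*)^\top e_i\big). \tag{2}$$

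**The two-stage experiment.** Fix integers $H\ge d+1$ and $N\ge1$, and put $T=3NH$. Let $S$ be the $H\times H$ matrix with ones on the first subdiagonal and zeros elsewhere.

1. Apply zero input for $N$ blocks of length $2H$. Let $\widetilde A$ be the ordinary least-squares (OLS) estimate, and let $\tilde q(z)=\det(I-z\widetilde A)$. Put $R_i=S^i\tilde q(S)^{-1}$ and solve the convex program
$$K\in\arg\max_{K\succeq0,\ \operatorname{tr}K=1}\log\det\mathcal M(K),\qquad \mathcal M(K)=\big[\operatorname{tr}(R_iKR_j^\top)\big]_{i,j=0}^d. \tag{3}$$
2. In each of $N$ further blocks of length $H$, drive each input channel with an independent sample of $\mathcal N(0,\frac{\gamma^2H}{m}K)$. Return the OLS estimate $\widehat\theta=[\widehat A\ \widehat B]$ from these blocks.

If the sampled inputs have total energy above $\gamma^2T$, replace them by zero. The blocks are consecutive pieces of one trajectory. In the variant *with resets*, each block starts from the zero state.

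**Theorem 2.1.** *Fix $\epsilon\in(0,1)$, $\delta\in(0,1/2)$ and $H\ge d+1$, and let*
$$N\ge C\,\frac{d^3m(d+m)}{\epsilon^2}\log\frac{dm}{\epsilon\delta}.$$
*For every $(A_*,B_*)$ with $\rho(A_*)\le1$, and all $\sigma,\gamma>0$, the following holds with probability at least $1-\delta$. For every orthonormal basis $(e_i)$,*
$$\sum_{i=1}^d\mathcal I_H\big((\widehat\theta-\theta_*)^\top e_i\big)\le\epsilon^2. \tag{4}$$
*In particular,*
$$\sup_{(H,\gamma)\text{-experiments }\pi}\ \mathrm{KL}\big(P^\pi_{\theta_*},P^\pi_{\widehat\theta}\big)\le\epsilon^2. \tag{5}$$
*With resets, the same conclusions hold for every $(A_*,B_*)$, whatever its spectral radius.*

The supremum in (5) includes nonlinear feedback policies that know both $\theta_*$ and $\widehat\theta$. The overhead $T/H=3N$ involves neither the system nor $H$, even logarithmically.

The theorem has two interpretations. The first compares experiments. Running $\pi$ on the fitted model and applying Pinsker's inequality gives the following.

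**Corollary 2.2.** *Let $\sigma$ be known. For every $(H,\gamma)$-experiment $\pi$, there is a randomized function of the two-stage transcript whose law is within $\epsilon+\delta$ of $P^\pi_{\theta_*}$ in total variation, for all $\theta_*$ with $\rho(A_*)\le1$.*

Thus any estimator, test or controller synthesis based on $H$ adaptive steps can be reproduced from our data. Its success probability falls by at most $\epsilon+\delta$.

The second interpretation gives separate rates for the two matrices. Let $\Lambda_H=\min_{\|w\|=1}\mathcal I_H(w,0)$.

**Corollary 2.3.** *On the event of Theorem 2.1,*
$$\|\widehat A-A_*\|\le\frac{2\epsilon}{\sqrt{\Lambda_H}},\qquad \|\widehat B-B_*\|\le\frac{\epsilon\sigma}{\gamma\sqrt H}.$$

*Proof.* An input supported at time $H-1$ shows that $\mathcal G_H(w,v)\ge\|v\|$. Hence $\mathcal G_H(w,0)\le\mathcal G_H(w,v)+\|v\|\le2\mathcal G_H(w,v)$. So $\mathcal I_H(w,v)$ is at least both $\Lambda_H\|w\|^2/4$ and $\gamma^2H\|v\|^2/\sigma^2$. Apply (4) with $e_1$ arbitrary. ∎

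Two examples illustrate these rates.

1. **Scalar systems.** For $A_*=a\in[0,1]$ and $B_*=b$, let $\tau=\min\{H,(1-a)^{-1}\}$. Then $\Lambda_H\asymp H\tau+(\gamma b/\sigma)^2H\tau^2$. Noise gains one factor of the memory length $\tau$, and a designed input gains two.

2. **Undamped systems.** Let $(A_*,B_*)$ be controllable, with $A_*$ diagonalizable and all eigenvalues on the unit circle. Then $w^\top A_*^sB_*=\sum_\lambda\lambda^sc_\lambda(w)$, with $\max_\lambda\|c_\lambda(w)\|\asymp\|w\|$. Testing the input–output map against the sequence $(\lambda^t)$ gives $\mathcal G_H(w,0)\asymp H\|w\|$ for large $H$. The error in $A_*$ is therefore $O(T^{-3/2})$. The constants in this example depend on the system.

**Remark (Noise covariance).** The experiment does not use $\sigma$, and it is unchanged by a change of state coordinates. Thus (5) also holds for noise $\mathcal N(0,\Sigma)$ with any unknown $\Sigma\succ0$, where both laws in (5) use that $\Sigma$.

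### 2.2 Lower Bounds for Experiment Design

The rates in Corollary 2.3 are optimal near every system.

**Proposition 2.4.** *For every $\theta_*$ and $H\ge2$, there is $A'$ with $\|A'-A_*\|=\frac12\Lambda_H^{-1/2}$ such that the following holds. Every $(H,\gamma)$-experiment and estimator has error at least $\frac14\Lambda_H^{-1/2}$, with probability at least $0.3$, under one of $(A_*,B_*)$ and $(A',B_*)$. The analogous statement holds for $B_*$, with $\gamma^2H/\sigma^2$ in place of $\Lambda_H$.*

*Proof.* Perturb one row of $\theta_*$ by $(w,0)$ in a minimizing direction, or by $(0,v)$, scaled so that $\mathcal I_H=1/4$. By (2) and Pinsker's inequality, the two transcript laws are within $0.4$ in total variation. Every test between them errs with probability at least $0.3$ under one of them. ∎

Theorem 2.1 with $\epsilon=1/8$ therefore matches this lower bound after a polynomial increase in duration. Next we show that its one adaptation is necessary. Let $O_\phi$ be the planar rotation by angle $\phi$.

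**Theorem 2.5.** *Let $d=m=2$, $B_*=I$, $\gamma\ge\sigma$ and $H\ge C$. For every open-loop $(T,\gamma)$-experiment with $T\le cH^2$, there are two strictly stable scaled rotations with these properties:*

- *their transcript laws under this experiment are within $0.1$ in total variation;*
- *their transcript laws under some $(H,\gamma)$-experiment are at least $0.9$ apart.*

By the triangle inequality, no such open-loop experiment satisfies Corollary 2.2 with error $0.3$. The exponent two is exact: taking $K=I/H$ gives an open-loop experiment that satisfies Theorem 2.1 once $N$ is multiplied by $CH\log H$ (see Section 3).

**Remark (Hidden states).** If only a noisy output of the state is observed, even fully adaptive experiments can need order $H^2$ steps. Appendix B proves this along with Theorem 2.5.

### 2.3 Sharp Rates for Normal Systems

Now let $B_*=I$ be known. For $n\ge d$, let $\mathcal C_n$ be the set of $d\times d$ unitary matrices whose eigenvalues are distinct $n$-th roots of unity. Define
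$$W_n(A)=\min_{U\in\mathcal C_n}\|A-U\|_F+\frac{\sqrt d}{n}.$$
This function is 1-Lipschitz in the Frobenius norm. If $A$ is normal with eigenvalues $\lambda_i$, the Hoffman–Wielandt theorem gives
$$W_n(A)=\min_{\omega_1,\dots,\omega_d}\Big(\sum_{i=1}^d|\lambda_i-\omega_i|^2\Big)^{1/2}+\frac{\sqrt d}n,$$
where the $\omega_i$ range over distinct $n$-th roots of unity.

**Theorem 2.6.** *Fix $\alpha>1$. There are $C,c,c'>0$, depending only on $\alpha$, such that the following holds whenever $\gamma^2\ge Cd\sigma^2$ and $T\ge Cd^\alpha$.*

*(a) One $(T,\gamma)$-experiment and estimator satisfies, for every $A_*$ with $\|A_*\|\le1$ and with probability at least $0.9$,*
$$\|\widehat A-A_*\|\le C\,\frac\sigma\gamma\sqrt{\frac dT}\;W_{\lfloor cT\rfloor}(A_*).$$

*(b) Let $d\ge3$, let $A_*$ be normal with $\rho(A_*)\le1$, and put $r=\frac\sigma\gamma\sqrt{d/T}\,W_{4T}(A_*)$. For every $(T,\gamma)$-experiment and estimator, there is $A'$ with $\|A'\|\le1$ and $\|A'-A_*\|\le r$ such that*
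$$P_{A'}\big[\|\widehat A-A'\|\ge c'r\big]\ge3/4.$$

The condition on $\gamma$ asks that the input power exceed a constant multiple of the noise power.

Rounding angles down to a finer grid shows that $W_{4T}\le8W_{\lfloor cT\rfloor}$. Also $\sqrt d\,r\le W_{4T}(A_*)$. So the bound in (a) holds, up to a constant, throughout the neighborhood in (b). The two parts match up to constant factors in the error and in the horizon.

For $A_*=\rho O$, with $O$ orthogonal and $0\le\rho\le1$, the optimal error has order
$$\frac{\sigma d}{\gamma\sqrt T}\times\begin{cases}1-\rho+1/T&\text{if the eigenvalues of $O$ are $C/T$-separated},\\[2pt] 1-\rho+d/T&\text{if }O=I.\end{cases}$$
Every other $O$ lies between these cases, since each eigenvalue can be assigned an unused root among its $d$ nearest.

### 2.4 Analysis Techniques

Every scalar transfer function of the system has the form $p/q$, where $q(z)=\det(I-zA_*)$ and $\deg p\le d$. The numerator depends on the eigenvectors and on $B_*$, and may be poorly known. Program (3) excites all numerators at once. They form a space of dimension $d+1$, so this costs only a factor $d+1$.

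It remains to learn the denominator. The passive error is small in the Gramian norm, and this is what makes $\tilde q/q$ and its inverse bounded filters over $H$ steps. No individual eigenvalue is estimated, so no eigenvalue gap or condition number appears.

For Theorem 2.6, we view the rows of a trajectory as spanning an approximately invariant subspace of the time shift, with input plus noise as the residual. A small residual forces the eigenvalues of $A_*$ to lie near distinct eigenvalues of the shift, which are roots of unity. Conversely, feedback can steer the system along an orbit of a nearby matrix in $\mathcal C_n$. Such an orbit can be chosen to excite all directions equally.

## 3 Proof of Theorem 2.1

Dividing states and inputs by $\sigma$, we assume $\sigma=1$. We need four lemmas. The first two are proved in Appendix A.

**Lemma 3.1 (Least squares).** *Let $Y_t=\theta Z_t+\eta_t$, with $Z_t\in\mathbb R^p$, $Y_t\in\mathbb R^d$ and $d\le p$. Assume that $\eta_t\sim\mathcal N(0,I)$ is independent of $Z_0,\dots,Z_t$ and of earlier noise. Suppose the data form $N$ blocks. Given the earlier blocks, the covariates in each block are jointly Gaussian, and their conditional covariances sum to a fixed $M\succ0$. Suppose also that $\mathbb E\sum_tZ_tZ_t^\top\preceq\kappa NM$, with $\kappa\ge1$.*

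*Put $L=p\log(2p\kappa/\delta)$. If $N\ge CL$, then with probability at least $1-\delta$, OLS satisfies*
$$\|(\widehat\theta-\theta)M^{1/2}\|^2\le CL/N.$$

**Lemma 3.2 (Growth).** *Let $\rho(A_*)\le1$ and $T\ge H\ge d+1$, and put $\kappa_0=(10dT/H)^{2d+1}$. Then*
$$\sum_{t<T}\Gamma_t\preceq\kappa_0\sum_{t<H}\Gamma_t,\qquad \mathcal I_T(\zeta)\le\kappa_0\,\mathcal I_H(\zeta)\quad\text{for all }\zeta.$$

**Lemma 3.3 (The denominator).** *Let $\Delta=\widetilde A-A_*$ and $F=\tilde q(S)q(S)^{-1}$. If $dH\|\Delta\Gamma_H^{1/2}\|_F^2\le1/4$, then $\|F\|\le2$ and $\|F^{-1}\|\le2$.*

*Proof.* We work with formal power series modulo $z^H$, which suffices because $S^H=0$. Let $D(z)=\sum_{s<H}z^{s+1}\Delta A_*^s$. Since $(I-z\widetilde A)(I-zA_*)^{-1}=I-D(z)$,
$$\frac{\tilde q(z)}{q(z)}=\det(I-D(z))=e^{\ell(z)},\qquad \ell(z)=-\sum_{k\ge1}\frac{\operatorname{tr}D(z)^k}{k}.$$
By Cauchy–Schwarz,
$$\beta:=\sum_{s<H}\|\Delta A_*^s\|_*\le\sqrt{dH}\,\|\Delta\Gamma_H^{1/2}\|_F\le\tfrac12 .$$
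The nuclear norm is submultiplicative and bounds the absolute trace. So the absolute values of the coefficients of $\ell$ sum to at most $\sum_k\beta^k/k\le\log2$. As $\|S\|\le1$, we get $\|\ell(S)\|\le\log2$. Finally, $F^{\pm1}=e^{\pm\ell(S)}$. ∎

**Lemma 3.4 (One design for all directions).** *Let $M=\mathbb E\sum_{t<H}Z_tZ_t^\top$ for one second-stage block started from zero, with $K$ held fixed. If $\|F^{\pm1}\|\le2$, then for all $\zeta$,*
$$\mathcal I_H(\zeta)\le16\,m(d+1)\,\zeta^\top M\zeta .$$

*Proof.* The matrices $R_0,\dots,R_d$ are linearly independent because $H\ge d+1$. Thus $\mathcal M(I/H)\succ0$, and the maximizer in (3) has $\mathcal M(K)\succ0$.

Differentiate the objective from $K$ toward $uu^\top$, for a unit vector $u$. Optimality gives $\operatorname{tr}(\mathcal M(K)^{-1}\mathcal M(uu^\top))\le d+1$, and hence $\mathcal M(uu^\top)\preceq(d+1)\mathcal M(K)$. Maximizing over $u$ shows that every $\widetilde R=p(S)\tilde q(S)^{-1}$ with $\deg p\le d$ satisfies
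$$\|\widetilde R\|^2\le(d+1)\|\widetilde RK^{1/2}\|_F^2 .$$
For $R=p(S)q(S)^{-1}=F\widetilde R$, it follows that
$$\|R\|^2\le4(d+1)\|F^{-1}RK^{1/2}\|_F^2\le16(d+1)\|RK^{1/2}\|_F^2. \tag{6}$$

Let $b_j$ be the $j$-th column of $B_*$. The map from input channel $j$ to $(\langle\zeta,Z_t^u\rangle)_{t<H}$ is $g_j(S)$, where
$$g_j(z)=v_j+z\,w^\top(I-zA_*)^{-1}b_j .$$
By Cramer's rule, $g_j=p_j/q$ with $\deg p_j\le d$. Independence of the noise and the channels gives
$$\zeta^\top M\zeta=\sum_{t<H}w^\top\Gamma_tw+\frac{\gamma^2H}m\sum_{j=1}^m\|g_j(S)K^{1/2}\|_F^2 .$$
Since $\mathcal G_H(\zeta)^2\le\sum_j\|g_j(S)\|^2$, inequality (6) proves the claim. ∎

We now combine the lemmas. Put $\ell_0=\log(dmN/\delta)$. The hypothesis on $N$ implies
$$N\ge C'd^3m(d+m)\,\ell_0/\epsilon^2, \tag{7}$$
where $C'$ can be made as large as needed. Since $T=3NH$, we also have $\log\kappa_0\le Cd\,\ell_0$.

**Energy.** Given $K$, the sampled input energy divided by $\gamma^2H$ is a weighted sum $Q$ of independent $\chi_1^2$ variables. The weights lie in $[0,1]$ and sum to $N$. Hence $\mathbb Ee^{Q/4}\le2^{N/2}$, and $\mathbb P[Q>3N]\le e^{-N/4}\le\delta/4$. At this cost in probability, we analyze the experiment without the energy cutoff.

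**First stage.** The block covariance is $M_1=\sum_{t<2H}\Gamma_t\succeq H\Gamma_H$. By Lemma 3.2, Lemma 3.1 applies with $p=d$, $\kappa=\kappa_0$ and $L\le Cd^2\ell_0$. With probability at least $1-\delta/4$,
$$dH\|\Delta\Gamma_H^{1/2}\|_F^2\le d^2\|\Delta M_1^{1/2}\|^2\le Cd^4\ell_0/N\le1/4 .$$
On this event, Lemmas 3.3 and 3.4 apply.

**The inherited state.** Let $t_0=2NH$ and $M_0=\sum_{t<H}\Gamma_t$. Let $V_0$ be the sum of the outer products of the vectors $A_*^{t-t_0}X_{t_0}$, for $t_0\le t<T$. Then $\mathbb EV_0\preceq\sum_{t<T}\Gamma_t\preceq\kappa_0M_0$. Markov's inequality for $\operatorname{tr}(M_0^{-1}V_0)$ gives $V_0\preceq(4d\kappa_0/\delta)M_0$ with probability at least $1-\delta/4$.

**Second stage.** Condition on a first stage in which both preceding events hold. Now $K$, $M$ and $V_0$ are fixed, and $M\succ0$ by Lemma 3.4. Given the past, each block is Gaussian with covariances summing to $M$. The new noise and inputs are independent and centered, so
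$$\mathbb E\sum_{t_0\le t<T}\langle\zeta,Z_t\rangle^2\le w^\top V_0w+\mathcal I_T(\zeta)\le16m(d+1)\,\kappa_0\Big(1+\frac{4d}\delta\Big)\zeta^\top M\zeta .$$
Lemma 3.1 applies with $p=d+m$ and $L\le Cd(d+m)\ell_0$. With conditional probability at least $1-\delta/4$,
$$\sum_i\mathcal I_H\big((\widehat\theta-\theta_*)^\top e_i\big)\le16m(d+1)\|(\widehat\theta-\theta_*)M^{1/2}\|_F^2\le\frac{Cd^3m(d+m)\ell_0}{N}.$$
By (7), this proves (4). Then (2) gives (5).

With resets, there is no inherited state, and Lemma 3.1 applies with $\kappa=1$ in both stages. Lemma 3.2, our only use of $\rho(A_*)\le1$, is not needed. ∎

For the open-loop choice $K=I/H$, replace (6) by $\|R\|^2\le H\|RK^{1/2}\|_F^2$. This replaces $16m(d+1)$ by $mH$ throughout, and proves the claim after Theorem 2.5.

## 4 Proof of Theorem 2.6

### 4.1 The lower bound

**Lemma 4.1.** *Let $A$ be a normal $k\times k$ matrix with $\|A\|\le1$ and $k\le2T$. Let $x_0=0$ and $x_{t+1}=Ax_t+\xi_t$ for $t<T$. If $\lambda=\lambda_{\min}(\sum_{t<T}x_tx_t^\top)$, then*
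$$\sqrt\lambda\;W_{2T}(A)\le2\|\xi\|.$$

*Proof.* Assume $\lambda>0$. We have $\|x_t\|\le\sqrt T\|\xi\|$ for $t\le T$. Taking a trace gives
$$\sqrt{\lambda k}/(2T)\le\|\xi\|/2. \tag{8}$$

Extend the trajectory by $x_{T+s}=(1-s/T)A^sx_T$ for $0\le s\le T$. This adds at most $\|\xi\|^2$ to the sum of squared residuals, and $x_{2T}=x_0$. Apply the unitary Fourier transform in time, and unitarily diagonalize $A$ as $D=\operatorname{diag}(\lambda_i)$. We obtain $Y\in\mathbb C^{k\times2T}$ with
$$YY^*\succeq\lambda I,\qquad \|Y\Omega-DY\|_F\le\sqrt2\|\xi\|,$$
where $\Omega=\operatorname{diag}(\omega_j)$ lists the $2T$-th roots of unity.

Write $Y=PQ$ with $P\succeq\sqrt\lambda I$ and $QQ^*=I$. Put $E=Q\Omega-DQ$, $\Theta=Q\Omega Q^*$ and $\Psi=I-\Theta D^*-\Theta^*D+D^*D$. Expanding gives
$$\operatorname{tr}\big((Y\Omega-DY)E^*\big)=\operatorname{tr}(P\Psi),\qquad \operatorname{tr}\Psi=\|E\|_F^2 .$$
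Because $D$ is normal and $\|\Theta\|\le1$,
$$\Psi+\Psi^*=(\Theta-D)(\Theta-D)^*+(\Theta-D)^*(\Theta-D)+(I-\Theta\Theta^*)+(I-\Theta^*\Theta)\succeq0 .$$
Thus $\operatorname{Re}\operatorname{tr}(P\Psi)\ge\sqrt\lambda\|E\|_F^2$. Cauchy–Schwarz now gives $\sqrt\lambda\|E\|_F\le\sqrt2\|\xi\|$.

Finally, $\|E\|_F^2=\sum_{i,j}|Q_{ij}|^2|\lambda_i-\omega_j|^2$. The array $(|Q_{ij}|^2)$ has row sums one and column sums at most one, so it is a convex combination of injective assignments. Hence $\|E\|_F$ is at least the matching distance. Adding (8) completes the proof. ∎

To prove part (b), write $W=W_{4T}(A_*)$. A real normal matrix is an orthogonal direct sum of blocks of size at most two. Since $d\ge3$, we can write $A_*=A_1\oplus A_2$ with both dimensions $d_1,d_2\ge d/4$.

Match the eigenvalues of each part optimally to $2T$-th roots of unity, and rotate the second set of roots by $\pi/(2T)$. This gives distinct $4T$-th roots, so
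$$W\le4\big(W_{2T}(A_1)+W_{2T}(A_2)\big).$$
Relabel so that $W_{2T}(A_2)\ge W/8$.

Put $s=r/16$ and $\tau=s/(5\sqrt d)$. Our assumptions give $s\sqrt d\le W/16$ and $s<1$. Draw
$$A'=\begin{pmatrix}(1-s)A_1&\tau G\\0&(1-s)A_2\end{pmatrix},$$
where $G$ has independent standard Gaussian entries. With probability at least $0.99$, $\|G\|\le5\sqrt d$. In that case $\|A'\|\le1$ and $\|A'-A_*\|\le r$.

Whatever $G$ is, the second block of the state evolves under the normal matrix $(1-s)A_2$, and $W_{2T}((1-s)A_2)\ge W/16$. With probability at least $0.96$, its input plus noise has norm at most $\gamma\sqrt T+5\sigma\sqrt{dT}\le6\gamma\sqrt T$. Let $V=\sum_{t<T}X_t^{(2)}(X_t^{(2)})^\top$. Lemma 4.1 then gives
$$\lambda_{\min}(V)\le C\gamma^2T/W^2=C\sigma^2d/r^2. \tag{9}$$

Given the transcript, the rows of $\tau G$ are independent Gaussians with covariance $(\tau^{-2}I+V/\sigma^2)^{-1}$. This holds under feedback because the policy's factors in the likelihood do not involve $G$.

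Let $w$ be a unit eigenvector of $V$ for its smallest eigenvalue. On (9), the $d_1\ge d/4$ coordinates of $\tau Gw$ are conditionally independent, each with variance at least $cr^2/d$. A ball of fixed radius has largest Gaussian probability when centered at the mean. So, for small enough $c'$, any estimate misses $\tau Gw$ by at least $c'r$ with conditional probability at least $0.9$.

The probability that $A'$ is admissible and the error is at least $c'r$ is therefore at least $0.96\cdot0.9-0.01>3/4$. Some admissible $A'$ satisfies the claim. ∎

### 4.2 The upper bound

Constants in this subsection may depend on $\alpha$. Put $J=1+\lceil2\alpha/(\alpha-1)\rceil$ and $n=\lfloor T/(7J)\rfloor$. We run a passive phase and then $J$ rounds of length $6n$. At the start of each round, we hold an estimate $\widehat A$ and a known number $\epsilon$ with
$$\|\widehat A-A_*\|\le\epsilon\le1/20,\qquad\|X_{\rm start}\|\le\gamma\sqrt n. \tag{10}$$

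**Initialization.** Apply zero input for $2n$ steps. After normalizing the noise, Lemma 3.1 applies with blocks of length two, $M=I$ and $\kappa=4n$. It bounds the OLS error by $C\sqrt{d\log n/n}$. Also $\mathbb E\|X_{2n}\|^2\le2nd\sigma^2$. Hence (10) holds with $\epsilon=1/20$, with probability at least $0.95$.

**Planning.** Take an orthogonal polar factor of $\widehat A$, which is a nearest unitary matrix. Move its eigenvalues to distinct $n$-th roots of unity by an optimal assignment. By the triangle inequality, the resulting $U\in\mathcal C_n$ is within a factor three of being nearest to $\widehat A$. Set
$$\widehat W=\|U-\widehat A\|_F+\sqrt d/n+\sqrt d\,\epsilon,\qquad a=\frac{\gamma}{10\widehat W}.$$
Under (10),
$$\widehat W\le3W_n(A_*)+4\sqrt d\,\epsilon,\qquad \widehat W\le4\sqrt d. \tag{11}$$
In particular $a\ge\gamma/(40\sqrt d)$, which is a large multiple of $\sigma$.

Let $v$ be the sum of an orthonormal eigenbasis of $U$. The eigenvalues are distinct $n$-th roots of unity, so $\sum_tU^tvv^*U^{-t}=nI$ over any $n$ consecutive times. Restart the time index at zero, and for $0\le t\le3n$ define
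$$y_t=a\min\{t/n,\,1,\,3-t/n\}\,U^tv,\qquad r_t=\operatorname{Re}y_t,\qquad r_{3n+t}=\operatorname{Im}y_t .$$
The matrix $\mathbf R=[r_0,\dots,r_{6n-1}]$ satisfies
$$a^2nI\preceq\mathbf R\mathbf R^\top\preceq3a^2nI,\qquad \Big(\sum_{t<6n}\|r_{t+1}-\widehat Ar_t\|^2\Big)^{1/2}\le a\sqrt{3n}\,\widehat W. \tag{12}$$
For the second bound, split $y_{t+1}-\widehat Ay_t$ into $(U-\widehat A)y_t$ and $y_{t+1}-Uy_t$. The first sequence has norm at most $a\sqrt{3n}\|U-\widehat A\|_F$, and each term of the second has norm at most $a\sqrt d/n$.

**Tracking.** Apply $u_t=r_{t+1}-\widehat AX_t$. With $\Delta=A_*-\widehat A$,
$$X_t=r_t+\Delta^tX_{\rm start}+f_t,\qquad f_0=0,\qquad f_{t+1}=\Delta(r_t+f_t)+\eta_t .$$
Let $\mathbf F=[f_0,\dots,f_{6n}]$ and $\mathbf E=[\eta_0,\dots,\eta_{6n-1}]$. In both the operator and Frobenius norms, the recursion gives
$$\|\mathbf F\|\le\frac{\epsilon\|\mathbf R\|+\|\mathbf E\|}{1-\epsilon}.$$
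The reference is fixed before the round begins. Standard Gaussian matrix bounds therefore give, with conditional probability at least $1-1/(20J)$,
$$\|\mathbf E\|\le C_1\sigma\sqrt n,\qquad\|\mathbf E\mathbf R^\top\|\le C_1\sigma a\sqrt{dn}.$$
On this event, $\|\mathbf F\|\le a\sqrt n/8$. Using $a\epsilon\sqrt d\le\gamma/10$, we also have $\|\mathbf F\|_F\le\gamma\sqrt n/4$. Thus the final state has norm at most $\gamma\sqrt n$, and by (12) the input in this round has norm at most $2\gamma\sqrt n$.

**Estimation.** Since $\|r_t\|\le a\sqrt d\,t/n$,
$$\Big\|\sum_t\Delta^tX_{\rm start}r_t^\top\Big\|\le\gamma a\sqrt{d/n}\le a^2n/4 .$$
Also $\|\sum_tf_tr_t^\top\|\le a^2n/4$. So $\sum_tX_tr_t^\top$ has smallest singular value at least $a^2n/2$. The new estimate
$$\widehat A^+=\Big(\sum_{t<6n}(X_{t+1}-u_t)r_t^\top\Big)\Big(\sum_{t<6n}X_tr_t^\top\Big)^{-1}$$
has error $\mathbf E\mathbf R^\top(\sum_tX_tr_t^\top)^{-1}$, whose norm is at most the known quantity
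$$\epsilon^+=20C_1\frac\sigma\gamma\sqrt{\frac dn}\;\widehat W. \tag{13}$$
By (11), $\epsilon^+\le1/20$, so (10) holds for the next round.

**Iteration.** Equations (11) and (13), with $\gamma^2\ge Cd\sigma^2$, give
$$\sqrt d\,\epsilon^+\le\beta\big(W_n(A_*)+\sqrt d\,\epsilon\big),\qquad\beta=\tfrac12\sqrt{d/n}.$$
Since $n\ge d^\alpha$, our choice of $J$ ensures $\beta^{J-1}\le1/n$. After $J-1$ rounds,
$$\sqrt d\,\epsilon\le W_n(A_*)+\sqrt d/n\le2W_n(A_*).$$
In the last round $\widehat W\le11W_n(A_*)$, and (13) is the claimed bound.

All these events hold together with probability at least $0.9$. The duration is $(6J+2)n\le T$, and on these events the energy is at most $4Jn\gamma^2\le\gamma^2T$. Otherwise, we switch the input off before the budget would be exceeded. ∎

## 5 Discussion and future work

For a marginally stable system with observed state, one adaptation achieves everything that adaptive inputs can, up to a factor in duration that is polynomial in the dimensions. For normal, fully actuated systems, the optimal error is a matching distance between the spectrum and the roots of unity. Several questions remain.

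- We have not optimized the polynomial in Theorem 2.1. What is the smallest overhead, and do further stages reduce it?
- For $\rho(A_*)>1$ we use resets. On one explosive trajectory, OLS can be inconsistent (Sarkar and Rakhlin, 2019), and our argument does not apply.
- Theorem 2.6 assumes full actuation and an input that dominates the noise. We do not know a dimension-sharp formula for weak inputs or general $B_*$.
- Our budget limits average power. Limits on input amplitude or on the state may call for different designs.

## Appendix A. Proof of Technical Results

### A.1 Proof of Lemma 3.1

By a change of coordinates, take $M=I$. Let $V=\sum_tZ_tZ_t^\top$ and $\bar\kappa=3p\kappa/\delta$. Markov's inequality gives $\operatorname{tr}V\le\bar\kappa N$ with probability at least $1-\delta/3$.

A Gaussian vector $\xi$ with any mean, and with covariance $\Sigma$ of trace one, satisfies
$$\mathbb Ee^{-\|\xi\|^2}\le\det(I+2\Sigma)^{-1/2}\le3^{-1/2}.$$
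For a unit vector $\zeta$, apply this conditionally to the vector $(\langle\zeta,Z_t\rangle)_t$ of each block. We obtain
$$\mathbb P[\zeta^\top V\zeta\le N/4]\le e^{N/4}3^{-N/2}\le e^{-N/4}.$$
Take a $1/(4\sqrt{\bar\kappa})$-net of the unit sphere, of size at most $(1+8\sqrt{\bar\kappa})^p$. If $N\ge CL$, all net points satisfy $\|V^{1/2}\zeta\|\ge\sqrt N/2$ with probability at least $1-\delta/3$. Together with the trace bound, this gives $V\succeq(N/16)I$.

Fix a unit vector $a\in\mathbb R^d$, and let $s_a=\sum_tZ_t\langle a,\eta_t\rangle$. The covariates are predictable and the scalar noise is conditionally 1-sub-Gaussian. Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta'$,
$$s_a^\top(V+NI)^{-1}s_a\le\log\det(I+V/N)+2\log(1/\delta').$$
Apply this over a $1/2$-net of the unit sphere in $\mathbb R^d$, with $\delta'=5^{-d}\delta/3$. On the trace event, the right side is at most $CL$. Since $V+NI\preceq17V$,
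$$\|(\widehat\theta-\theta)^\top a\|^2=\|V^{-1}s_a\|^2\le\frac{16\cdot17}{N}\,s_a^\top(V+NI)^{-1}s_a\le\frac{CL}N .$$
The operator norm is at most twice the maximum of $\|(\widehat\theta-\theta)^\top a\|$ over the net. ∎

### A.2 Proof of Lemma 3.2

Let $h=\lfloor H/(d+1)\rfloor$, $k=\lceil T/h\rceil\le5dT/H$ and $\Phi=A_*^h$. The eigenvalues $\mu_1,\dots,\mu_d$ of $\Phi$ lie in the closed unit disk. Newton interpolation and the Cayley–Hamilton theorem give
$$\Phi^n=\sum_{j<d}a_{n,j}\prod_{i=1}^j(\Phi-\mu_iI).$$
Here $a_{n,j}$ is the complete homogeneous symmetric polynomial of degree $n-j$ in $\mu_1,\dots,\mu_{j+1}$, and is zero for $j>n$. Thus $|a_{n,j}|\le\binom nj$. Expanding the products shows that, for $n<k$,
$$\Phi^n=\sum_{i<d}c_{n,i}\Phi^i,\qquad\sum_i|c_{n,i}|\le\sum_{j<d}\binom nj2^j\le(2k)^{d-1}. \tag{14}$$

The map $u\mapsto(\langle\zeta,Z_t^u\rangle)_{t<kh}$ is block lower-triangular Toeplitz, with blocks $Q_0,\dots,Q_{k-1}$ covering $h$ time steps each. For $n\ge1$ and $0\le s,t<h$,
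$$(Q_n)_{t,s}=w^\top\Phi^{n-1}A_*^{\,h-1+t-s}B_* .$$
By (14), $Q_n=\sum_{i<d}c_{n-1,i}Q_{i+1}$. The blocks $Q_0,\dots,Q_d$ are submatrices of the horizon-$H$ map, because $(d+1)h\le H$. In either the operator or the Frobenius norm, the horizon-$T$ map is therefore at most $k(2k)^{d-1}\le(2k)^d$ times the horizon-$H$ map.

The operator norm bound gives $\mathcal G_T\le(2k)^d\mathcal G_H$. The Frobenius bound, applied with $B_*=I$ and $v=0$, gives $\sum_{t<T}\Gamma_t\preceq(2k)^{2d}\sum_{t<H}\Gamma_t$. Since $T/H\le k$, both claims follow. ∎

## Appendix B. Lower Bounds on Adaptivity

### B.1 Proof of Theorem 2.5

Let $\varrho=1-1/H$, $A_\phi=\varrho O_\phi$ and $s=C_1\sigma/(\gamma H^{3/2})$, where $C_1$ is a large constant. For $H\ge C_1^2$ we have $s\le1/H$.

Fix an open-loop experiment. Its input law does not depend on $\phi$, and $O_{j\phi}$ averages to zero over $\phi$ for every integer $j\ne0$. The cross terms therefore vanish, and
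$$\frac1{2\pi}\int_0^{2\pi}\mathbb E_{A_\phi}\sum_{t<T}\|X_t\|^2\,d\phi\le\frac{(\gamma^2+2\sigma^2)T}{1-\varrho^2}\le3\gamma^2TH. \tag{15}$$
Choose $\phi$ at which the integrand is at most this bound, and put $A'=(1-s)A_\phi$. By (1), the divergence between the two transcript laws is at most $\frac32C_1^2T/H^2$. For $T\le cH^2$ with $c$ small, Pinsker's inequality bounds their total variation distance by $0.1$.

Now apply $u_t=\gamma O_{(t+1)\phi}e_1$ for $H$ steps, and consider
$$\Xi=\sum_{t<H}\big\langle X_{t+1}-A_\phi X_t-u_t,\ O_{(t+1)\phi}e_1\big\rangle .$$
Under $A_\phi$, we have $\Xi\sim\mathcal N(0,\sigma^2H)$. Under $A'$, it is the same noise sum minus $s\varrho\sum_t\langle X_t,O_{t\phi}e_1\rangle$.

Put $\varrho'=(1-s)\varrho\ge1-2/H$. Under $A'$, the mean of $\Xi$ is
$$-s\varrho\gamma\sum_{t<H}\sum_{j<t}(\varrho')^j\le-c_2\,C_1\sigma\sqrt H$$
for a universal $c_2>0$. Its standard deviation is at most $\sigma\sqrt H+s\sigma H^{3/2}\le2\sigma\sqrt H$. For large $C_1$, thresholding $\Xi$ separates the two laws by at least $0.9$. ∎

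### B.2 Hidden states

Let $X_{t+1}=A_\phi X_t+u_t$. Suppose we observe only $Y_t=b\langle e_1,X_t\rangle+\eta_t$, with scalar noise $\mathcal N(0,\sigma^2)$ and $b\in\{0,s\}$.

When $b=0$, the input law of any adaptive experiment is independent of $\phi$. The averaging in (15) then gives an angle $\phi$ at which the divergence from $b=0$ to $b=s$ is at most $C_1^2T/(2H^2)$.

On the other hand, one of the inputs $u_t=\gamma O_{(t+1)\phi}e_j$, $j\in\{1,2\}$, gives
$$s^2\sum_{t<H}\langle e_1,X_t\rangle^2\ge cC_1^2\sigma^2 .$$
For large $C_1$, that input separates the two systems in $H$ steps. An experiment that simulates all $H$-step experiments on this family therefore needs $\Omega(H^2)$ steps, however often it adapts. ∎
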